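\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textbf{Proof.} }

\begin{document}
\title{Optimal turbulence predictors and inverses of multilevel Toeplitz matrices have low Kronecker rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kronecker Vector Auto-Regressive (VAR) models predict the data of an $N\times N$ sensor array with coefficient matrices that are sums of $r$ Kronecker products. Their scalability rests on the assumption that $r$ need not grow with $N$. We prove this assumption for multi-layer von K\'arm\'an turbulence with wind along a grid axis, and for arbitrary winds when the layers have a finite lifetime. The optimal error covariance is reached within a factor $1+\varepsilon$ by a rank that is independent of $N$ and polylogarithmic in $1/\varepsilon$, in the outer scale and in the signal-to-noise ratio. The left factors are known in advance, so identification becomes a linear least-squares problem. For two frozen layers with oblique shear no such bound exists. The upper bound follows from a general theorem on the Kronecker rank of inverses of multilevel Toeplitz matrices, for which we give a matching lower bound. This theorem also yields a deterministic algorithm that computes a representation of the inverse, and the log-determinant, of a Mat\'ern covariance matrix on a grid of $N^d$ points in a polylogarithmic number of arithmetic operations.
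\end{abstract}

\section{Introduction}
Adaptive optics for large telescopes requires the prediction of atmospheric turbulence from a sensor array of size $N\times N$. An unstructured VAR predictor has $N^4$ entries per lag. Sinquin and Verhaegen \cite{quarks} introduced the QUARKS models, in which each coefficient matrix is a sum of $r$ Kronecker products, and identified them by Alternating Least Squares (ALS) in $\mathcal{O}(N^3N_t)$ operations from $N_t$ samples. This count assumes that $r$ is independent of $N$. The assumption is supported in \cite{quarks} by simulations with two turbulent layers and horizontal wind. Whether it is true decides whether the model class can be accurate and scalable at the same time.

The optimal predictor is a cross-covariance matrix multiplied by the inverse of a covariance matrix, both of multilevel Toeplitz form. The covariance matrices themselves are well understood. Their Kronecker approximation reduces to a low-rank approximation of the kernel \cite{vanloan,kamm}, and smooth kernels such as the Mat\'ern family need few terms \cite{tyr,litv}. The difficulty lies in the inverse, which is not Toeplitz because of the edges and corners of the array. For turbulence, the correlation length is comparable to the aperture or larger, so these effects are not confined to a thin layer. The matrices are moreover ill-conditioned.

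Polylogarithmic Kronecker ranks are known for the inverse of a Kronecker sum $\mb A\otimes\mb I+\mb I\otimes\mb B$ \cite{gras}. As pointed out in \cite{voet}, such results cover only special model problems. General estimates based on polynomial iterations give ranks that are powers of $1/\varepsilon$, with an exponent that grows with the condition number \cite{ku}. The superfast Newton iteration of Olshevsky, Oseledets and Tyrtyshnikov \cite{oot} for two-level Toeplitz matrices is the closest work to ours. It relies on the inverse having low Kronecker rank, which is observed there numerically. Kronecker surrogates for Mat\'ern matrices and their inverses are also used in inverse problems \cite{sarkar}. We are not aware of an earlier polylogarithmic rank bound for the inverse of a Mat\'ern matrix on a finite grid, or for the associated predictors. A different line of work computes inverses and determinants of kernel matrices in time nearly linear in the number of points, with proofs for Green's functions of elliptic differential operators \cite{sso}. It allows scattered points, whereas we need a complete grid.

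The main contributions of this paper are the following.
\begin{enumerate}
\item For a class of symbols that contains the Mat\'ern covariances, the inverse of the multilevel Toeplitz matrix is approximated with factors from an explicit space whose dimension is bounded independently of $N$ (Theorem~\ref{t:inv}). The bound is optimal for this class up to a constant as $\varepsilon\to0$ (Theorem~\ref{t:low}).
\item This approximate inverse and the log-determinant are computed in a number of operations polylogarithmic in $N$, in the condition number and in $1/\varepsilon$ (Theorem~\ref{t:alg}).
\item QUARKS models with a rank independent of $N$ predict turbulence nearly optimally, under a condition on the wind (Theorem~\ref{t:ao}). Without a condition of this kind the bound fails (Theorem~\ref{t:obl}).
\end{enumerate}
The idea is to extend the array to an infinite strip in one direction only. The other direction, with its boundaries, and all time lags are absorbed into a matrix-valued symbol whose size never enters the estimates. The tools are classical: a Schur complement identity known in Toeplitz theory as Kozak's formula \cite{bs}, Walsh's remainder formula \cite{walsh} with Newman's geometrically spaced poles \cite{newman}, and the finite rank of Hankel operators with rational symbols.

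Section II constructs the space of factor matrices and Section III states the two approximation problems. Section IV treats Toeplitz inverses and Section V treats adaptive optics. Two proofs are given in the appendices.

\emph{Notations.} Vectors and matrices are in boldface. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the order on Hermitian matrices is $\preceq$, and $\re\mb F=(\mb F+\mb F^*)/2$. The unit circle is $\T$. A function is called holomorphic on a compact set if it is continuous there and holomorphic in the interior. Throughout, $N\geq2$ and $0<\varepsilon\leq1/2$. Unless stated otherwise, the positive constants $c,C$ depend at most on the dimension $d$ and the Mat\'ern smoothness $\nu$.

\section{Preliminaries}
The Kronecker rank of a block matrix $\mb X$ is the least $r$ such that $\mb X=\sum_{a=1}^r\mb V_a\otimes\mb M_a$. It is the rank of the reshuffled matrix $\sum_a\mathrm{vec}(\mb V_a)\mathrm{vec}(\mb M_a)^T$, which has the same Frobenius norm as $\mb X$ \cite{vanloan}.

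A \emph{symbol} is a continuous matrix function $\mb F(z)=\sum_n\mb F_nz^n$ on $\T$ with real Fourier coefficients. Its Laurent operator is $\mb L(\mb F)=(\mb F_{i-j})_{i,j\in\Z}$, and $\mb T_N(\mb F)$ is the block with $0\leq i,j<N$. The map $\mb L$ is multiplicative and $\|\mb L(\mb F)\|=\sup_\T\|\mb F\|$. The $d$-level matrix $\mb T_N(f)$ of a symbol on $\T^d$ is defined in the same way. We use the following standard fact \cite{bs}: if $\mb T\succeq c\mb I$ is a bounded operator on $\ell^2$, then the inverses of its sections on increasing and exhausting index sets converge strongly to $\mb T^{-1}$.

\begin{defn}
Let $0<\gamma\leq1/4$ and $0<\delta\leq\gamma^2$. With $s=(1-z)/(1+z)$, define
\[
\cD(\gamma,\delta)=\{z:\ |\re s|\leq\gamma|s|\ \text{or}\ |s|\leq\delta\ \text{or}\ |s|\geq1/\delta\}.
\]
\end{defn}
\noindent
We call the first part the \emph{sector} and the other two the \emph{disks}. The set $\cD$ is a ring around $\T$ that narrows near $z=\pm1$. It lies in $1/3\leq|z|\leq3$ and is invariant under $z\mapsto1/z$. For $z=e^{-\ii(x+\ii y)}$ one has $|\re s|/|\mathrm{Im}\,s|=|\sinh y|/|\sin x|$, and therefore
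\begin{equation}\label{e:y}
|y|\leq3\max(\gamma|\sin x|,\delta)\quad\text{on }\cD(\gamma,\delta).
\end{equation}

For $j\in\Z$, introduce the all-pass factor
\[
b_j(z)=\frac{2^j-s}{2^j+s}=\frac{z-a_j}{1-a_jz},\qquad a_j=\frac{1-2^j}{1+2^j},
\]
which satisfies
\begin{equation}\label{e:b}
|b_j|^2=1-\frac{4\cdot2^j\re s}{|2^j+s|^2}.
\end{equation}
Let $J=\lceil\log_2(1/\delta)\rceil$, let $\mu\geq1$ be an integer, and put $m=\mu(2J+1)$ and $q(z)=\prod_{|j|\leq J}(1-a_jz)^\mu$. Let $\cU$ be the space of functions $P/q$, where $P$ is a real polynomial of degree less than $m$. We identify $u\in\cU$ with its Taylor sequence $(u_n)_{n\geq0}$. Since $a_0=0$ we have $\deg q<m$. Hence $\cU$ contains the constants and is invariant under the backward shift $u\mapsto(u-u_0)/z$.

\begin{defn}
Let $\cS\subset\R^N$ be spanned by the vectors $(u_0,\dots,u_{N-1})$ and $(u_{N-1},\dots,u_0)$ with $u\in\cU$. The \emph{dictionary} $\cV=\cV(\gamma,\delta,\mu)\subset\R^{N\times N}$ is spanned by
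\[
\mb T_N(u),\quad\mb T_N(u)^T\quad(u\in\cU),\qquad\mb x\mb x'^T\quad(\mb x,\mb x'\in\cS).
\]
\end{defn}
\noindent
The dictionary contains $\mb I$ and is closed under transposition. For every $N$,
\begin{equation}\label{e:dim}
\dim\cV\leq2m+4m^2\leq C\mu^2\log^2(1/\delta).
\end{equation}

\begin{lem}\label{l:rat}
Let a symbol $\mb G$ of any size be holomorphic on $\cD$ with $\|\mb G\|\leq\kappa$, and let $\mb G^\pm(z)=\sum_{n\geq0}\mb G_{\pm n}z^n$. There are matrices $\mb U^\pm$ with entries in $\cU$ such that
\[
\sup_{|z|\leq1}\|\mb G^\pm-\mb U^\pm\|\leq\kappa\eta,\qquad\eta:=\frac{C}{\gamma\delta}e^{-\gamma\mu/3},
\]
where $C$ is absolute. Hence $\widetilde{\mb G}(z)=\mb U^+(z)+\mb U^-(1/z)-\mb G_0$ is within $2\kappa\eta$ of $\mb G$ on $\T$.
\end{lem}
\pf The outer boundary $\Gamma$ of $\cD$ consists of four circular arcs of bounded length, on which $\re s\leq-\gamma|s|$ and $\delta\leq|s|\leq1/\delta$. By \eqref{e:b} with $j=0$, $|z|^2-1\geq\gamma\delta$ on $\Gamma$. Thus $\Gamma$ is at distance at least $\gamma\delta/4$ from the unit disk.

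All the $b_j$ have modulus at least one on $\Gamma$. At each point of $\Gamma$, some $|j|\leq J$ has $2^j/|s|\in[1/2,2]$, and then $|b_j|^2\geq1+8\gamma/9\geq e^{2\gamma/3}$. Therefore $B=\prod_{|j|\leq J}b_j^\mu$ satisfies $|B|\geq e^{\gamma\mu/3}$ on $\Gamma$, while $|B|\leq1$ on the unit disk. Set
\[
\mb U^+(z)=\frac1{2\pi\ii}\oint_\Gamma\Big(1-\frac{B(z)}{B(\zeta)}\Big)\frac{\mb G(\zeta)}{\zeta-z}\,d\zeta .
\]
The bracket is a polynomial in $z$ of degree at most $m$ that vanishes at $\zeta$, divided by $q(z)$. The entries of $\mb U^+$ are therefore in $\cU$, their coefficients being real by conjugation symmetry. The same integral without the bracket equals $\mb G^+(z)$, which gives the bound. For $\mb U^-$, apply this argument to $\mb G(1/z)$. \qed

\section{Problem formulation}
\subsection{Covariance matrices on a grid}
The Mat\'ern covariance on $\R^d$ with smoothness $\nu>0$ and range $\ell\geq1$, measured in grid steps, has a spectral density proportional to
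\begin{equation}\label{e:mat}
g(\xi)=\ell^{-2\nu}(\ell^{-2}+\xi_1^2+\dots+\xi_d^2)^{-\nu-d/2}.
\end{equation}
Von K\'arm\'an turbulence is the case $d=2$, $\nu=5/6$, with $\ell$ proportional to the outer scale. The first problem is to approximate the inverse of the covariance matrix on $\{0,\dots,N-1\}^d$. We treat it for the following class.

\begin{defn}
A real-valued symbol $f$ on $\T^d$ belongs to $\cF_d(\gamma,\delta,\kappa)$ if, for each of its variables, it has a continuous extension to $\cD(\gamma,\delta)\times\T^{d-1}$ which is holomorphic in that variable and satisfies $\re f\geq1$ and $|f|\leq\kappa$.
\end{defn}
\noindent
Here $\kappa$ bounds the condition number and $1/\delta$ plays the role of a correlation length. The bounds below depend on both only through their logarithms.

\subsection{The prediction problem}
The wavefront is a finite sum $\phi=\sum_l\phi_l$ of independent zero-mean layers. For positions $\mb x,\mb u\in\R^2$ and times $k,t\in\Z$,
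\[
\mathbb E\big[\phi_l(\mb x+\mb u,k+t)\phi_l(\mb x,k)\big]=e^{-|t|/\tau_l}\,c_l(\mb u-t\mb w_l).
\]
Here $c_l$ is a Mat\'ern covariance with smoothness $\nu$ and range in $[1,\ell]$, the wind is $\mb w_l\in\R^2$, and the lifetime is $\tau_l\in[1,\infty]$. Frozen flow corresponds to $\tau_l=\infty$. The first coordinate is the row index of the array.

We consider two sensors. The \emph{point sensor} measures $\phi$ at each node. The \emph{slope sensor} is the Shack--Hartmann sensor in Fried geometry. It measures $\frac12(1-z_1)(1+z_2)\phi$ and $\frac12(1+z_1)(1-z_2)\phi$, where $z_1,z_2$ are the unit spatial delays. Independent white noise of variance $\sigma^2>0$ is added, and we put $\rho=1+\sum_lc_l(\mb 0)/\sigma^2$. The data at time $k$ form a matrix $\mb Y(k)$ with $N$ rows and with $N$ or $2N$ columns.

Let $\mb R$ be the error covariance of the best unstructured linear predictor of $\mb Y(k)$ from $\mb Y(k-1),\dots,\mb Y(k-p)$. A predictor is \emph{$\varepsilon$-optimal} if its error covariance is $\preceq(1+\varepsilon)\mb R$. This controls the error of every linear functional of the data, including those at the edge of the array. The second problem is to find a small $r$ for which a QUARKS predictor
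\begin{equation}\label{e:quarks}
\widehat{\mb Y}(k)=\sum_{t=1}^p\sum_{a=1}^r\mb V_a\mb Y(k-t)\mb B_{t,a}
\end{equation}
is $\varepsilon$-optimal.

\section{The Kronecker rank of Toeplitz inverses}
\subsection{Reduction to an infinite strip}
\begin{thm}\label{t:strip}
Let $\mb F$ and $\mb K$ be symbols of sizes $n\times n$ and $n'\times n$, with $\mb I\preceq\mb F\preceq\kappa\mb I$ on $\T$. Assume that $\mb G=\mb F^{-1}$ and $\mb H=\mb K\mb F^{-1}$ extend holomorphically to $\cD(\gamma,\delta)$ with norms at most $\kappa$. If
\begin{equation}\label{e:mu}
\mu\geq C\gamma^{-1}\log\frac{\kappa}{\delta\varepsilon},
\end{equation}
then for every $N$ there is $\mb X\in\cV\otimes\R^{n'\times n}$ with
\[
\|\mb T_N(\mb K)\mb T_N(\mb F)^{-1}-\mb X\|\leq8\kappa^3\eta\leq\varepsilon .
\]
\end{thm}
\pf Let $\mb P$ and $\mb Q$ be the restrictions to $\{0,\dots,N-1\}$ and to its complement in $\Z$. Since $\mb G\succeq\mb I/\kappa$ on $\T$, the operator $\mb Z=(\mb Q\mb L(\mb G)\mb Q^T)^{-1}$ exists and $\|\mb Z\|\leq\kappa$. Inserting $\mb I=\mb P^T\mb P+\mb Q^T\mb Q$ in the middle of $\mb Q\mb L(\mb G)\mb L(\mb F)\mb P^T=\mb 0$ gives
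\[
\mb Q\mb L(\mb F)\mb P^T=-\mb Z\mb Q\mb L(\mb G)\mb P^T\,\mb T_N(\mb F).
\]
The same insertion in $\mb T_N(\mb K)=\mb P\mb L(\mb H)\mb L(\mb F)\mb P^T$ now yields
\begin{multline}\label{e:kozak}
\mb T_N(\mb K)\mb T_N(\mb F)^{-1}=\mb T_N(\mb H)\\
-\big(\mb P\mb L(\mb H)\mb Q^T\big)\,\mb Z\,\big(\mb Q\mb L(\mb G)\mb P^T\big).
\end{multline}
Define $\mb X$ by replacing $\mb H$ and $\mb G$ in \eqref{e:kozak} with the approximations $\widetilde{\mb H}$ and $\widetilde{\mb G}$ of Lemma~\ref{l:rat}, and by leaving $\mb Z$ unchanged. With $e=2\kappa\eta\leq1$, the error is at most $e+\kappa(2e+\kappa e)\leq8\kappa^3\eta$.

The term $\mb T_N(\widetilde{\mb H})$ lies in $\cV\otimes\R^{n'\times n}$ by definition. Let $\mb U^\pm$ be the two parts of $\widetilde{\mb H}$. Block column $j$ of $\mb P\mb L(\widetilde{\mb H})\mb Q^T$ is $(\mb U^+_{i-j})_{0\leq i<N}$ if $j<0$, and $(\mb U^-_{j-i})_{0\leq i<N}$ if $j\geq N$. By the shift invariance of $\cU$, the range of this operator lies in $\cS\otimes\R^{n'}$. In the same way, the range of $(\mb Q\mb L(\widetilde{\mb G})\mb P^T)^T$ lies in $\cS\otimes\R^n$. Whatever $\mb Z$ is, the second term of $\mb X$ is thus a sum of matrices $\mb x\mb x'^T\otimes\mb M$ with $\mb x,\mb x'\in\cS$. \qed

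\subsection{Multilevel Toeplitz matrices}
\begin{thm}\label{t:inv}
Let $f\in\cF_d(\gamma,\delta,\kappa)$ and $\mb T=\mb T_N(f)$, and let $\mu$ satisfy \eqref{e:mu} with $C$ large enough in terms of $d$. There is a symmetric $\mb X\in\cV^{\otimes d}$ such that
\begin{equation}\label{e:rel}
(1-\varepsilon)\mb T^{-1}\preceq\mb X\preceq(1+\varepsilon)\mb T^{-1}.
\end{equation}
In particular, for $d=2$ and every $N$, \eqref{e:rel} is achieved with Kronecker rank
\begin{equation}\label{e:rank}
r\leq C\Big(\frac1\gamma\,\log\frac1\delta\,\log\frac{\kappa}{\delta\varepsilon}\Big)^2 .
\end{equation}
\end{thm}
\pf Single out the variable $z_i$, and let $\mb F(z_i)$ be the Toeplitz matrix of $f$ in the other variables. Then $\mb T=\mb T_N(\mb F)$ up to the order of the Kronecker factors. On $\cD$ we have $\re\mb F\succeq\mb I$ and $\|\mb F\|\leq\kappa$, hence $\|\mb F^{-1}\|\leq1$. Theorem~\ref{t:strip} with $\mb K=\mb I$ shows that $\mb T^{-1}$ is within $8\kappa^3\eta$ of a sum of Kronecker products whose $i$-th factors lie in $\cV$.

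Let $r=\dim\cV$. By Auerbach's lemma and the Hahn--Banach theorem, there is a projection $\pi(\mb M)=\sum_{a=1}^r\lambda_a(\mb M)\mb V_a$ onto $\cV$ with $\|\lambda_a\|=\|\mb V_a\|=1$. Each $\lambda_a$ is a convex combination of maps $\mb M\mapsto\mb u^T\mb M\mb v$ with unit vectors $\mb u,\mb v$. Hence the map $\pi_i$ that applies $\pi$ to the $i$-th factor has norm at most $r$. It follows that $\|\mb T^{-1}-\pi_i\mb T^{-1}\|\leq8(1+r)\kappa^3\eta$, and by telescoping,
\[
\|\mb T^{-1}-\pi_1\cdots\pi_d\mb T^{-1}\|\leq8d(1+r)^d\kappa^3\eta .
\]
By \eqref{e:dim}, \eqref{e:mu} and $\mu^{2d}e^{-\gamma\mu/6}\leq(C/\gamma)^{2d}$, this is at most $\varepsilon/\kappa$. Take the symmetric part and use $\mb T^{-1}\succeq\mb I/\kappa$. \qed

\begin{coro}\label{c:mat}
Let $\mb T$ be a Mat\'ern covariance matrix on $\{0,\dots,N-1\}^d$ plus $\sigma^2\mb I$, where $\sigma\geq0$. Up to a scalar, its symbol lies in $\cF_d(\gamma,\gamma^2/\ell,C\ell^{2\nu+d})$ for some $\gamma=\gamma(\nu,d)$. Hence \eqref{e:rel} holds with
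\[
\dim\cV\leq C\log^2(2\ell)\log^2(2\ell/\varepsilon).
\]
\end{coro}
\pf The symbol is $\sigma^2$ plus a multiple of $\sum_{n\in\Z^d}g(\theta+2\pi n)$. Let $\theta_1=x+\ii y$ correspond to a point of $\cD(\gamma,\gamma^2/\ell)$, and put $\xi_1=x+2\pi n_1$. By \eqref{e:y}, $|y|\leq3\gamma(\ell^{-2}+\xi_1^2)^{1/2}$. Replacing $\xi_1$ with $\xi_1+\ii y$ therefore changes the bracket in \eqref{e:mat} by a relative amount of at most $9\gamma$. For small $\gamma$,
\begin{equation}\label{e:pert}
|g(\xi_1+\ii y,\xi_2,\dots,\xi_d)-g(\xi)|\leq C\gamma\,g(\xi).
\end{equation}
Choose $C\gamma\leq1/2$. The series converges uniformly and $|f(\theta)-f(\re\theta)|\leq f(\re\theta)/2$. On the real torus, $\max f/\min f\leq C\ell^{2\nu+d}$. Dividing $f$ by $\frac12\min f$ proves the claim. \qed

When a fixed domain is sampled more and more finely, $\ell$ is proportional to $N$ and the bound is $\mathcal O(\log^4(N/\varepsilon))$.

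The square in \eqref{e:rank} comes from the boundary term in \eqref{e:kozak}. It cannot be avoided.

\begin{thm}\label{t:low}
There is an absolute constant $c>0$ with the following property. For all admissible $\gamma,\delta$ there is $f\in\cF_2(\gamma,\delta,2)$ such that, for $\varepsilon\leq\varepsilon_0(\gamma,\delta)$ and $N\geq N_0(\gamma,\delta,\varepsilon)$, every $\mb X$ satisfying \eqref{e:rel} has Kronecker rank at least
\[
c\Big(\frac1\gamma\,\log\frac1\delta\,\log\frac1\varepsilon\Big)^2 .
\]
\end{thm}
\pf See Appendix~A. \qed

\subsection{Computational complexity}
An element of $\cV^{\otimes d}$ is described by at most $(6m^2)^d$ coefficients. They can be found without forming any vector of length $N$. We count arithmetic operations and comparisons on real numbers.

\begin{thm}\label{t:alg}
Fix $d$, let $f\in\cF_d(\gamma,\delta,\kappa)$, and put $L=\gamma^{-1}\log(N\kappa/(\delta\varepsilon))$. Given these parameters, a deterministic algorithm reads $L^{\mathcal O(1)}$ Fourier coefficients of $f$, performs $L^{\mathcal O(1)}$ operations, and returns
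\begin{enumerate}
\item the coefficients of a matrix $\mb X\in\cV^{\otimes d}$ such that $\|\mb X-\mb T_N(f)^{-1}\|_F\leq\varepsilon$;
\item $\log\det\mb T_N(f)$ with absolute error at most $\varepsilon$.
\end{enumerate}
Multiplying a vector by $\mb X$ costs $N^dL^{\mathcal O(1)}$ operations.
\end{thm}
\pf See Appendix~B. \qed

For a Mat\'ern field, the Fourier coefficients are values of the covariance function and $L=\mathcal O(\log(N\ell/\varepsilon))$. The Gaussian log-likelihood on a complete grid is thus computable to high accuracy in nearly linear time, for any fixed smoothness and without a periodic approximation of the boundary.

\section{Application to adaptive optics}
\subsection{Nearly optimal QUARKS predictors}
The wind enters only through its first component $w_{l,1}$, which carries a layer from one row to another. With the convention $\infty\cdot0=0$, define the drifts
\begin{align*}
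\Delta&=\min_{v\in\R}\Big(p|v|+\max_l\tau_l|w_{l,1}-v|\Big),\\
\Delta_0&=\max_l\tau_l|w_{l,1}| .
\end{align*}
For horizontal winds, as in \cite{quarks}, $\Delta=\Delta_0=0$ whatever the speeds and lifetimes. For a single layer with any wind, $\Delta\leq p|w_{1,1}|$. If all lifetimes are finite, so are both drifts.

\begin{thm}\label{t:ao}
(i) Assume $\Delta<\infty$ and let $\Lambda=\log(2p\ell\rho(1+\Delta))$. There is a dictionary $\cV$, with parameters depending only on $\nu,p,\ell,\rho,\Delta,\varepsilon$, of dimension
\begin{equation}\label{e:ao}
r\leq C(1+\Delta)^2\Lambda^2\big(\Lambda+\log(1/\varepsilon)\big)^2,
\end{equation}
such that the following holds for both sensors and every $N$. If $\mb V_1,\dots,\mb V_r$ is a basis of $\cV$, then some predictor \eqref{e:quarks} is $\varepsilon$-optimal.

(ii) For the point sensor and $\Delta_0<\infty$, the same holds with $\Delta_0$ in place of $\Delta$ and with $\Lambda=\log(2\ell(1+\Delta_0))$. The dictionary then depends neither on $p$ nor on the noise level.
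\end{thm}
\pf Scale the data so that $\sigma=1$. For (i), let $v$ attain the minimum that defines $\Delta$. For (ii), take $v=0$ and read $\Delta_0$ for $\Delta$. Put $\gamma=c/(1+\Delta)$ with $c$ small, and $\delta_0=\gamma^2/\ell$.

\emph{Step 1: the symbol of the wavefront.} For each row $i\in\Z$, stack the values $\phi((i,j),k-t)$ over the columns $j$ used by the sensor and the lags $0\leq t\leq p$. This process is stationary in $i$. Write $c_l(\mb u)=\frac1{2\pi}\int g_l(\xi)e^{\ii\xi\cdot\mb u}d\xi$ and $z=e^{-\ii\theta}$. The symbol of the covariance is $\mb E\mb\Psi\mb E^{-1}$, where $\mb E(\theta)=\mathrm{diag}(e^{\ii tv\theta})$ and the entry of $\mb\Psi(\theta)$ at $((t,j),(t',j'))$ is
\[
\sum_{l}\sum_{n\in\Z}\int_\R g_l(\theta+2\pi n,\xi)\,e^{\ii(j-j')\xi-|t-t'|/\tau_l+\ii(t-t')\omega_*}\,d\xi,
\]
with $\omega_*=\theta(w_{l,1}-v)+2\pi nw_{l,1}+\xi w_{l,2}$. Let $\theta=x+\ii y$ with $|x|\leq\pi$ and $z\in\cD(\gamma,\delta_0)$.

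If $\tau_l=\infty$, then $\omega_*$ is real and independent of $\theta$. Otherwise put $a=1/\tau_l\leq1$. Then $|\mathrm{Im}\,\omega_*|\leq3\gamma\Delta a$ by \eqref{e:y}, and Poisson's formula gives
\[
e^{-a|t|+\ii t\omega_*}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{\ii t\omega}\sinh a}{\cosh a-\cos(\omega-\omega_*)}\,d\omega .
\]
For real $u$ and $|\vartheta|\leq1$ we have
\begin{align*}
\cosh a-\cos u&=2\sinh^2(a/2)+2\sin^2(u/2),\\
|\cos(u+\ii\vartheta)-\cos u|&\leq C\big(|\vartheta\sin(u/2)|+\vartheta^2\big).
\end{align*}
Passing from $x$ to $\theta$ thus multiplies the Poisson weight by $1+\mathcal O(\gamma\Delta)$. By \eqref{e:pert}, it multiplies $g_l$ by $1+\mathcal O(\gamma)$.

Consequently $\mb\Psi(x)$ is an integral, with positive weights, of the matrices $\mb e\mb e^*$, where $\mb e=(e^{\ii(j\xi+t\omega)})_{t,j}$. The matrix $\mb\Psi(\theta)$ is the same integral with each weight changed by a relative amount of at most $1/2$. By the Cauchy--Schwarz inequality, for all $\mb u,\mb u'$,
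\begin{equation}\label{e:acc}
|\mb u^*(\mb\Psi(\theta)-\mb\Psi(x))\mb u'|^2\leq\tfrac14\,\mb u^*\mb\Psi(x)\mb u\cdot\mb u'^*\mb\Psi(x)\mb u' .
\end{equation}
In particular $\re\mb\Psi(\theta)\succeq\mb 0$ and $\|\mb\Psi(\theta)\|\leq2\|\mb\Psi(x)\|$.

The matrix $\mb\Psi(x)$ is block Toeplitz in $j$. The periodization of $g_l$ is at most $C\ell^2c_l(\mb 0)$, and the temporal blocks have norm at most $p+1$. Hence $\|\mb\Psi(x)\|\leq Cp\ell^2\rho$ for every $N$. Finally, $\|\mb E\|\|\mb E^{-1}\|\leq e^{p|vy|}\leq2$.

\emph{Step 2: the symbol of the measurements.} The rows of $\mb Y(k),\dots,\mb Y(k-p)$ have the joint symbol
\begin{equation}\label{e:joint}
\mb\Phi(z)=\mb E\,\mb D(z)\,\mb\Xi\mb\Psi\mb\Xi^T\,\mb D(1/z)\,\mb E^{-1}+\mb I .
\end{equation}
Here $\mb\Xi$ is a constant real matrix of bounded norm that applies the stencils along the rows, $\mb D(z)$ is diagonal with entries $1$ or $1\pm z$, and $\mb E$ acts on the lag index as before. By Step 1, $\mb\Phi$ is holomorphic on $\cD(\gamma,\delta_0)$, with norm at most $M=Cp\ell^2\rho$.

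Let $\mb F$ be the diagonal block of $\mb\Phi$ for the lags $1,\dots,p$, and let $\mb K$ be the block that couples lag $0$ to these lags. The optimal predictor is $\mb A_\star=\mb T_N(\mb K)\mb T_N(\mb F)^{-1}$. The block $\mb F$ is again of the form \eqref{e:joint}.

\emph{Step 3: invertibility.} Put $\delta=\delta_0/(4M)$. On the disks of $\cD(\gamma,\delta)$, the Schwarz lemma in the variable $s$ or $1/s$ gives $\|\mb F(z)-\mb F(\pm1)\|\leq1/2$. As $\mb F(\pm1)\succeq\mb I$, we get $\|\mb F^{-1}\|\leq2$ there. On the rest of $\cD(\gamma,\delta)$, write
\[
\mb F=\mb E\mb D(z)\Big[\mb\Xi\mb\Psi\mb\Xi^T+\big(\mb D(z)\mb D(1/z)\big)^{-1}\Big]\mb D(1/z)\mb E^{-1}.
\]
The diagonal matrix inside the bracket has entries $1$, $(1-s^2)/4$ or $(1-s^{-2})/4$. Their real parts are at least $1/4$, because $\re s^2\leq0$ in the sector. The bracket therefore has an inverse of norm at most $4$. The entries of $\mb D(z^{\pm1})$ have modulus at least $\delta$, so $\|\mb F^{-1}\|\leq8\delta^{-2}$.

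\emph{Step 4: proof of (i).} Theorem~\ref{t:strip} applies with $\kappa=8M\delta^{-2}$, and $\log(\kappa/\delta)\leq C\Lambda$. Choose $\mb X\in\cV\otimes\R^{n'\times n}$ with $\|\mb X-\mb A_\star\|^2\leq\varepsilon/\kappa$. The error covariance of $\mb X$ is
\begin{equation}\label{e:exc}
\mb R+(\mb X-\mb A_\star)\mb T_N(\mb F)(\mb X-\mb A_\star)^T,
\end{equation}
which is $\preceq\mb R+\varepsilon\mb I$. The noise at time $k$ is unpredictable, so $\mb R\succeq\mb I$ and $\mb X$ is $\varepsilon$-optimal. Splitting its second factors by lag gives \eqref{e:quarks}, and \eqref{e:dim} gives \eqref{e:ao}.

\emph{Step 5: proof of (ii).} Now $\mb\Phi=\mb\Psi+\mb I$, so \eqref{e:acc} holds for $\mb\Phi$. Compare the weights of Step 1 at a real $x$ and at $0$. The values of $g_l$ differ by a factor of at most $C\ell^{2\nu+2}$, and the Poisson weights by a factor of at most $C(1+\Delta_0)^2$. With $M'$ the product of these factors,
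\[
\mb\Phi(1)/M'\preceq\mb\Phi(z)\preceq M'\mb\Phi(1)\quad\text{on }\T .
\]
In each row, replace the past data $\mb y_-$ by $\mb F(1)^{-1/2}\mb y_-$ and the present data $\mb y_0$ by $\mb R_0^{-1/2}(\mb y_0-\mb K(1)\mb F(1)^{-1}\mb y_-)$, where $\mb R_0$ is the Schur complement of $\mb F(1)$ in $\mb\Phi(1)$. This change preserves $\varepsilon$-optimality. It also preserves membership of a predictor in $\cV\otimes\R^{n'\times n}$, since $\mb I\in\cV$.

In the new variables $\mb\Phi(1)=\mb I$. By \eqref{e:acc}, $\re\mb\Phi\succeq\mb I/(2M')$ and $\|\mb\Phi\|\leq2M'$ on $\cD(\gamma,\delta_0)$. After multiplying $\mb\Phi$ by $2M'$ we have $\re\mb\Phi\succeq\mb I$, and hence $\mb R\succeq\mb I$. Step 4 now applies with $\delta=\delta_0$ and $\kappa=4M'^2$. \qed

\begin{rem}
As $p\to\infty$, $\mb R$ decreases to the error covariance of the steady-state Wiener--Kalman predictor. By (ii), a QUARKS model of large enough order comes within a factor $1+2\varepsilon$ of this limit with the same rank $r$.
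\end{rem}

\subsection{Identification by linear least squares}
The left factors in Theorem~\ref{t:ao} can be fixed before any data are collected, from upper bounds on $\ell$, $\rho$ and the drift. The bilinear problem of \cite{quarks} then reduces to a single half-step of ALS.

\begin{coro}
Fix $\mb V_1,\dots,\mb V_r$ as in Theorem~\ref{t:ao}. Minimizing $\sum_k\|\mb Y(k)-\widehat{\mb Y}(k)\|_F^2$ over the $\mb B_{t,a}$ takes $\mathcal O(p^2r^2N^3N_t)$ operations. If the sample covariances converge to the true ones as $N_t\to\infty$, the mean squared error of the estimated predictor converges to a limit of at most $(1+\varepsilon)\tr\mb R$.
\end{coro}
\pf The problem is a linear regression with $\mathcal O(NN_t)$ rows, $\mathcal O(prN)$ regressors and $\mathcal O(N)$ right-hand sides. Since $\mb T_N(\mb F)$ is positive definite, the expected cost is a strictly convex quadratic function on $\cV\otimes\R^{n'\times n}$. The empirical minimizers therefore converge to its minimizer, whose cost is bounded by Theorem~\ref{t:ao}. \qed

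\subsection{Oblique wind shear}
Consider two frozen layers with the same Mat\'ern covariance and with winds $\mb w_1,\mb w_2\in\Z^2$. Take the point sensor and $p=2$. If $\mb w_1-\mb w_2$ is parallel to a grid axis, Theorem~\ref{t:ao} applies, possibly after exchanging rows and columns. It gives the rank $\mathcal O(\log^4(1/(\sigma\varepsilon)))$ for small $\sigma$. In every other case such a bound is false.

\begin{thm}\label{t:obl}
Assume that both components of $\mb w_1-\mb w_2$ are non-zero. There is $c>0$, depending on the covariance of the layers, such that the following holds for $\sigma\leq c$ and all sufficiently large $N$. Every $c\sigma$-optimal predictor has a coefficient matrix of Kronecker rank at least $c/\sigma$.
\end{thm}
\pf Let $\mb W_l$ be the shift by $\mb w_l$ on $\Z^2$, which is a Kronecker product. Let $\zeta_l$ be its symbol, and let $f\geq f_{\min}>0$ be the symbol of one layer. On the infinite grid, with $\mb y(k)$ the vector of measurements,
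\[
\mb e(k)=\mb y(k)-(\mb W_1+\mb W_2)\mb y(k-1)+\mb W_1\mb W_2\mb y(k-2)
\]
contains only noise and has covariance $\preceq6\sigma^2\mb I$. Hence $\mb u^T\mb R\mb u\leq6\sigma^2\|\mb u\|^2$ when $\mb u$ is supported in a central $n\times n$ window and $N$ is large. The covariance of the past is $\succeq\sigma^2\mb I$. By \eqref{e:exc}, an $\varepsilon$-optimal predictor $\mb A=[\mb A_1\ \mb A_2]$ therefore satisfies
\begin{equation}\label{e:close}
\|(\mb A-\mb A_\star)^T\mb u\|^2\leq6\varepsilon\|\mb u\|^2
\end{equation}
for such $\mb u$.

Let $h-\zeta_1\zeta_2$ be the symbol of the second coefficient of the optimal predictor on the infinite grid. Regressing $\mb e(k)$ on the past shows that $h$ is the second entry of
\[
\sigma^2\begin{bmatrix}-\zeta_1-\zeta_2&\zeta_1\zeta_2\end{bmatrix}
\begin{bmatrix}2f+\sigma^2&f(\zeta_1+\zeta_2)\\ f(\bar\zeta_1+\bar\zeta_2)&2f+\sigma^2\end{bmatrix}^{-1}.
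\]
The matrix being inverted has smallest eigenvalue at least $f|\zeta_1-\zeta_2|^2/4$, so
\[
|h|\leq\frac{9\sigma^2}{f_{\min}|\zeta_1-\zeta_2|^2}.
\]
Where $\zeta_1=\zeta_2$, one finds $|h|=1+2f/(4f+\sigma^2)\geq1$.

By the assumption on the winds, for any integer $n_0$ there are frequencies $\theta_a,\theta'_b$, $1\leq a,b\leq n_0$, such that $\zeta_1/\zeta_2=e^{2\pi\ii(a-b)/n_0}$ at $(\theta_a,\theta_b')$. Let $\mb M=(h(\theta_a,\theta'_b))_{a,b}$. Its diagonal entries have modulus at least one. Its off-diagonal entries are at most $\sigma^2n_0^2/(f_{\min}\,\mathrm{dist}(a-b,n_0\Z)^2)$ in modulus. For $n_0=\lfloor c_1/\sigma\rfloor$ with $c_1$ small, the off-diagonal part has Frobenius norm at most $\sqrt{n_0}/4$.

Let $\mb A_2$ have Kronecker rank $r$. By \eqref{e:close} and the convergence of finite sections, the central window $\mb X$ of $\mb A_2+\mb W_1\mb W_2$ is within $\sqrt{7\varepsilon}$ of $\mb T_n(h)$ for large $N$. Let $\mb u_a,\mb u'_b\in\mathbb C^n$ be the normalized plane waves with frequencies $\theta_a,\theta'_b$. The matrix with entries $(\mb u_a\otimes\mb u'_b)^*\mb X(\mb u_a\otimes\mb u'_b)$ has rank at most $r+1$. By Fej\'er's theorem, it is entrywise within $\sqrt{8\varepsilon}$ of $\mb M$ if $n$ was chosen large enough.

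For $\varepsilon\leq1/(128n_0)$, this matrix is within $\sqrt{n_0}/2$ of the diagonal part of $\mb M$ in Frobenius norm. The Eckart--Young theorem gives $r+1\geq3n_0/4$. \qed

\section{Conclusions}
The inverse of a multilevel Toeplitz matrix with a symbol in $\cF_d$ is close to a short sum of Kronecker products, with Toeplitz and rank-one factors that are known in advance. This leads to a polylogarithmic algorithm for inverses and log-determinants. It also proves that QUARKS models predict turbulence nearly optimally with a rank independent of the size of the array, as long as the drift across the rows is finite. For frozen layers the orientation of the sensor matters, and a grid axis should be aligned with the wind shear.

The constants have not been optimized and do not explain the very small ranks observed on small arrays. Theorem~\ref{t:low} concerns the class $\cF_2$, and a smaller rank may suffice for the Mat\'ern family itself. Circular apertures are not covered, because \eqref{e:kozak} uses the product structure of the array.

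\appendices
\section{Proof for Theorem~\ref{t:low}}
\subsection*{Construction of the symbol}
Let $B_1$ be the product of the $b_j^{\lceil1/\gamma\rceil}$ over all $j$ with $\sqrt\delta\leq2^j\leq1/\sqrt\delta$. Its degree is $m_1\geq c\gamma^{-1}\log(1/\delta)$ and its poles lie outside $\cD$. By \eqref{e:b},
\[
\log|b_j|\leq2^{j+1}|\re s|/|2^j+s|^2 .
\]
In the sector this is at most $4\gamma2^j|s|/(4^j+|s|^2)$, whose sum over $j$ is at most $C\gamma$. For $|s|\leq\delta$ it is at most $8\delta2^{-j}$, whose sum is at most $16\sqrt\delta\leq16\gamma$. The other disk follows by $s\mapsto1/s$. Hence $|B_1|\leq M$ on $\cD$ for an absolute constant $M\geq1$.

Let $e_1,\dots,e_{m_1}$ be a real orthonormal basis of $H^2\ominus B_1H^2$, where $H^2$ is the Hardy space. These functions are rational, with poles among those of $B_1$. The functions $\psi_{a,t}=e_aB_1^t$, $t\geq1$, are orthonormal \cite{gobf} and vanish at $0$. Define
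\[
\varphi(z_1,z_2)=1+\lambda\sum_{t\geq1}(2M^2)^{-t}\sum_{a=1}^{m_1}\psi_{a,t}(z_1)\psi_{a,t}(z_2).
\]
Choose $\lambda=\lambda(\gamma,\delta)>0$ so small that $|\varphi-1|\leq1/20$ on $\cD\times\cD$, and hence on the closed bidisk. Then
\[
f=\frac{5}{4\,\varphi(z_1,z_2)\,\varphi(1/z_1,1/z_2)}\in\cF_2(\gamma,\delta,2).
\]

\subsection*{The corner of the inverse}
Write $\mb T(\cdot)$ for Toeplitz operators on the quarter plane. Both $\varphi$ and $1/\varphi$ are bounded and holomorphic in the bidisk. Hence $\mb T(f)=\frac54\mb T(1/\varphi)^T\mb T(1/\varphi)$ and $\mb T(f)^{-1}=\frac45\mb T(\varphi)\mb T(\varphi)^T$.

Let $\nabla_i\mb X=\mb X-\mb T(z_i)\mb X\mb T(z_i)^T$ be the usual displacement operators. They have norm at most $2$, do not increase the Kronecker rank, and commute with restriction to a leading window $\{0,\dots,n-1\}^2$. Since $\mb T(z_i)$ commutes with $\mb T(\varphi)$,
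\[
\tfrac54\nabla_1\nabla_2\mb T(f)^{-1}=\boldsymbol\varphi\boldsymbol\varphi^T,
\]
where $\boldsymbol\varphi$ is the vector of Taylor coefficients of $\varphi$.

Put $t_0=\lfloor\log(1/\varepsilon)/(4\log(2M^2))\rfloor$ and $n_0=t_0m_1$. Let the columns of $\mb U\in\R^{n\times n_0}$ hold the first $n$ Taylor coefficients of the $\psi_{a,t}$ with $t\leq t_0$. Then $\|\mb U\|\leq1$. As $n\to\infty$, the image of the window of $\boldsymbol\varphi$ under $(\mb U\otimes\mb U)^T$ tends to $\sum_{i=1}^{n_0}\lambda_i\mb e_i\otimes\mb e_i$. Here the $\mb e_i$ are the coordinate vectors and $\lambda_i\geq\lambda\varepsilon^{1/4}$.

Suppose that $\mb X$ satisfies \eqref{e:rel} and has Kronecker rank $r$. Then $\|\mb X-\mb T_N(f)^{-1}\|\leq\varepsilon$. Restrict $\mb X$ to the window, apply $\frac54\nabla_1\nabla_2$, and compress by $\mb U\otimes\mb U$. Take first $n$ and then $N$ large. By the convergence of finite sections, the result has Kronecker rank at most $r$ and is within $6\varepsilon$ of
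\[
\sum_{i,j=1}^{n_0}\lambda_i\lambda_j\,(\mb e_i\mb e_j^T)\otimes(\mb e_i\mb e_j^T)
\]
in spectral norm, hence within $6\varepsilon n_0$ in Frobenius norm. The reshuffled form of this matrix is diagonal of order $n_0^2$, with entries at least $\lambda^2\sqrt\varepsilon$. For small $\varepsilon$ we have $\lambda^2\sqrt\varepsilon>6\varepsilon n_0$, which forces $r\geq n_0^2$. \qed

\section{Proof for Theorem~\ref{t:alg}}
Put $\varepsilon_1=(\varepsilon/(N\kappa))^{C_1}$ and $\mu=\lceil C_2L^2\rceil$, where $C_1$ and then $C_2$ are chosen large in terms of $d$. Then $m=L^{\mathcal O(1)}$. Let $\mb r(n)$ be the row of the $n$-th Taylor coefficients of the basis $z^a/q$, $0\leq a<m$, of $\cU$. We have $\mb r(n)=\mb r(0)\mb S^n$, where $\mb S\in\R^{m\times m}$ represents the backward shift. This basis gives a spanning set of $\cV$ with at most $6m^2$ elements.

\subsection*{Sampling the matrix}
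We use the following result \cite{gu}. From at most $2m$ vectors in $\R^m$ one can select, in $m^{\mathcal O(1)}$ operations, a linearly independent subset in which all the others have coordinates of modulus at most $2$.

Start from $I_0=\{0\}$. Obtain $I_{j+1}$ by applying this selection to the rows $\mb r(n)$ with $n\in I_j\cup(I_j+2^j)$, which are computed by repeated squaring. By induction and $\mb r(n+2^j)=\mb r(n)\mb S^{2^j}$, each $\mb r(n)$ with $n<2^j$ is a combination of the rows indexed by $I_j$, with coefficients of $\ell_1$-norm at most $(2m)^j$. Let $h=\lceil\log_2N\rceil$. The coefficients are linear functions of $\mb r(n)$, so we obtain sequences $u^{(x)}\in\cU$, $x\in I_h$, with
\[
u_n=\sum_{x\in I_h}u^{(x)}_nu_x,\qquad\sum_{x\in I_h}|u_n^{(x)}|\leq\Lambda_0:=(2m)^h
\]
for all $u\in\cU$ and $0\leq n<2^h$.

Apply this interpolation to the array of Fourier coefficients of $f$ in each of the $d$ directions, separately on the two half-lines, keeping the value from the positive half-line at $0$. By Lemma~\ref{l:rat}, each half-line of the array is entrywise within $\kappa\eta$ of a sequence in $\cU$. By telescoping, the total entrywise error is at most $d(1+\Lambda_0)^d\kappa\eta$. At most $(2m)^d$ coefficients are read.

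The symmetric part $\widetilde{\mb T}$ of the resulting Toeplitz matrix lies in $\cV^{\otimes d}$. With $\mb T=\mb T_N(f)$,
\[
\|\mb T-\widetilde{\mb T}\|\leq dN^d(1+\Lambda_0)^d\kappa\eta\leq\varepsilon_1 .
\]
The last inequality holds because $\gamma\mu\geq C_2L\log(N\kappa/(\delta\varepsilon))$, whereas $\log\Lambda_0=\mathcal O(\log N\,\log(C_2L))$.

\subsection*{Traces}
Each spanning matrix of $\cV$ has entries of the form
\[
v_{i,j}=\boldsymbol\alpha^T\mb M_0\mb M_1\cdots\mb M_{N-1}\boldsymbol\beta,
\]
where $\mb M_t$ has order $\mathcal O(m^2)$ and depends only on whether $t=i$ and whether $t=j$. For a triangular Toeplitz matrix, the recursion $\mb S$ runs between the two marked positions. For a spanning vector of $\cS$, it runs before or after one marked position, and a rank-one matrix is the Kronecker product of two such representations.

The trace of a product of three spanning matrices is a sum over three marked positions. Take the Kronecker product of the three representations, and add a record, with eight possible values, of the marks placed so far. The trace then has the form $\boldsymbol\alpha^T\mb M^N\boldsymbol\beta$ with $\mb M$ of order $\mathcal O(m^6)$. Repeated squaring evaluates it in $L^{\mathcal O(1)}$ operations. As $\mb I\in\cV$, shorter products are covered too.

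\subsection*{The inverse}
Minimize over $\mb X\in\cV^{\otimes d}$ the quadratic function
\[
\tr(\mb X^T\widetilde{\mb T}\mb X)-2\tr\mb X=\|\widetilde{\mb T}^{1/2}(\mb X-\widetilde{\mb T}^{-1})\|_F^2-\tr\widetilde{\mb T}^{-1}.
\]
The normal equations are consistent and have order at most $(6m^2)^d$. Their entries are sums of $L^{\mathcal O(1)}$ products of the traces above, so they are formed and solved in $L^{\mathcal O(1)}$ operations.

We have $\frac12\mb I\preceq\widetilde{\mb T}\preceq2\kappa\mb I$ and $\|\widetilde{\mb T}^{-1}-\mb T^{-1}\|\leq2\varepsilon_1$. By Theorem~\ref{t:inv}, $\mb T^{-1}$ is within $\varepsilon_1$ of $\cV^{\otimes d}$. The minimizer therefore satisfies
\[
\|\mb X-\mb T^{-1}\|_F\leq8\sqrt\kappa N^{d/2}\varepsilon_1\leq\varepsilon .
\]
It is a sum of $L^{\mathcal O(1)}$ Kronecker products of Toeplitz and rank-one matrices. Each of them is applied to a vector in $\mathcal O(N^d\log N)$ operations.

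\subsection*{The log-determinant}
For $\lambda\in[1,\kappa]$,
\[
\log\lambda=\int_0^1\frac{\lambda-1}{1+t(\lambda-1)}\,dt .
\]
The integrand is holomorphic and bounded by $\kappa$ in $\re t>0$. Use a Gauss rule with $\mathcal O(L)$ nodes on each of the first $\mathcal O(L)$ intervals $[2^{-j-1},2^{-j}]$, and drop the rest of $[0,1]$. This gives nodes $t_i$ and positive weights $\omega_i$ of sum at most one, with error at most $\varepsilon/(2N^d)$ uniformly in $\lambda$. Summing over the eigenvalues of $\mb T$,
\[
\Big|\log\det\mb T-\sum_i\omega_i\tr\big((\mb T-\mb I)\mb T_N(f_i)^{-1}\big)\Big|\leq\frac\varepsilon2,
\]
where $f_i=1-t_i+t_if$. Each $f_i$ belongs to $\cF_d(\gamma,\delta,\kappa)$, so an approximation $\mb X_i$ of $\mb T_N(f_i)^{-1}$ is computed as above. Replacing each trace with $\tr((\widetilde{\mb T}-\mb I)\mb X_i)$ adds an error of at most $C\kappa^2N^{2d}\varepsilon_1\leq\varepsilon/2$. \qed

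\end{document}
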